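\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{popy}{Property}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Minimax and adaptive wavelet estimation of the memory parameter under unknown corrections to scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the memory parameter $d$ of a linear process whose spectral density near $0$ is $\lambda^{-2d}(c+\int_E\lambda^\delta\mu(d\delta))$, where $\mu$ is an unknown measure on a closed set $E$ of exponents. We prove that the minimax rate is $N^{-\gamma(E)+o(1)}$, where $2\gamma(E)$ is the probability that a planar Brownian motion started at $0$ reaches the line $\re\delta=-1/2$ without touching $E$. The classical rate $N^{-d'/(1+2d')}$ corresponds to a half-plane. For real exponents $\delta\ge d'$ the exact rate is $N^{-\frac1\pi\arccos\frac1{1+2d'}}$, which is faster by a power of $N$. It is attained by an explicit wavelet estimator, whose undersmoothed version satisfies a central limit theorem. Finally, a goodness-of-fit test leads to a single estimator which attains the exponent $\gamma(E)$ for each fixed process, without knowledge of $E$. Its rate is $N^{-1/2+o(1)}$ whenever the spectral density has an asymptotic expansion in arbitrary unknown powers and logarithms.
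\end{abstract}

\section{Introduction}
A stationary process has memory parameter $d$ when its spectral density satisfies $f(\lambda)\sim c\,\lambda^{-2d}$ as $\lambda\to0$. The accuracy with which $d$ can be estimated from $N$ observations depends on the corrections to this power law. The usual semiparametric assumption is
\begin{equation}\label{holder}
f(\lambda)=\lambda^{-2d}\big(c+O(\lambda^{d'})\big).
\end{equation}
Giraitis {\it et al.} (1997) showed that the minimax rate is then $N^{-d'/(1+2d')}$, and Soulier (2009) treated more general bounds on the remainder. This rate is the benchmark for the log-periodogram and local Whittle estimators (Robinson, 1995) and for adaptive procedures (Giraitis {\it et al.}, 2000).

Wavelet estimators, introduced in this context by Abry and Veitch (1998), reach the same benchmark; see Moulines {\it et al.} (2007) and Roueff and Taqqu (2009). Bardet and Bibi (2010), following Bardet {\it et al.} (2008), consider linear processes whose first correction is a power $\lambda^{d'}$ with unknown $d'$. They select from the data a scale close to $N^{1/(1+2d')}$, discard the finer scales, and run a generalized least squares regression on the coarser ones. They obtain the benchmark rate up to a logarithm, a central limit theorem and a goodness-of-fit test.

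This rate is very slow when $d'$ is small, as it is for a sum of components with close memory parameters. Faster rates are known when the exponents of the corrections are specified in advance. They are the even integers in Andrews and Guggenberger (2003) and Andrews and Sun (2004); see also Iouditsky {\it et al.} (2001) for globally smooth short memory parts. They are known functions of $d$ in the signal plus noise models of Hurvich {\it et al.} (2005) and Frederiksen {\it et al.} (2012). To our knowledge, no better rate than $N^{-d'/(1+2d')}$ was known when the corrections are powers $\lambda^\delta$, $\delta\ge d'$, whose exponents and number are unknown.

The present paper determines the optimal exponent for every closed set $E$ of possible correction exponents with real parts bounded away from $0$. There are three main results.
\begin{enumerate}
\item The minimax exponent is a harmonic measure (Theorem \ref{main}). The value $d'/(1+2d')$ belongs to the half-plane $\re\delta\ge d'$, that is, to corrections which may oscillate in $\log\lambda$ at every frequency.
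\item For arbitrary mixtures of real powers $\delta\ge d'$, the minimax rate is, up to constants,
$$N^{-\gamma_{d'}},\qquad \gamma_{d'}:=\frac1\pi\arccos\frac1{1+2d'}>\frac{d'}{1+2d'}$$
(Theorem \ref{ray}). For small $d'$ the exponent is about $2\sqrt{d'}/\pi$ instead of $d'$. The estimator is explicit, and a central limit theorem gives confidence intervals of almost this length (Theorem \ref{clt}).
\item Not knowing $d'$ costs at most a logarithm. Moreover, with the help of a goodness-of-fit test (Theorem \ref{gof}), one estimator attains the exponent of every set $E$, for each fixed process (Theorem \ref{adapt}). It is nearly $\sqrt N$-consistent whenever $f$ has an expansion in unknown powers and logarithms (Corollary \ref{expansion}).
\end{enumerate}

Several ideas come from other fields. The duality between two-point lower bounds and linear estimators is due to Donoho and Liu (1991), and Polyanskiy and Wu (2019) combine it with complex analysis for mixture problems. Harmonic measure classically governs the stability of analytic continuation (Trefethen, 2020). In particular, Brown and Grabovsky (2024) found an arcsine exponent for the deterministic extrapolation of completely monotone functions. The gain from $d'$ to $\sqrt{d'}$ is analogous to the gain of Chebyshev and Lanczos iterations over the power method (Saad, 1980), which Wagman (2024) applied to noisy sums of exponentials in lattice field theory.

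Section \ref{S2} states the assumptions and a bound for weighted sums of wavelet variances. Section \ref{S3} contains the minimax results and the central limit theorem, and Section \ref{S4} the test and the adaptive estimators. Examples follow in Section \ref{S5}, and all proofs are in Section \ref{S6}.

\section{A bound for weighted sample variances of wavelet coefficients}\label{S2}
Fix $D\in(0,1/2)$, and let $|d|\le D$ and $K\ge1$. No estimator below uses $D$ or the true value of $K$.

\medskip\noindent{\bf Assumption L$(d,K)$:} {\it $X_t=\sum_{s\in\Z}\alpha(t-s)\xi_s$, where the $\xi_s$ are independent and identically distributed, $\E\xi_0=0$, $\E\xi_0^2=1$, $\E\xi_0^4\le K$ and $\sum_s\alpha(s)^2\le K$. The spectral density, defined by $\E X_0X_k=\int_{-\pi}^\pi e^{ik\lambda}f(\lambda)d\lambda$, satisfies $f(\lambda)\le K\lambda^{-2d}$ on $(0,1]$.}

\medskip
A set $E\subset\C$ is called {\it admissible} if it is nonempty, closed, symmetric about the real axis, and $d':=\inf_{\delta\in E}\re\delta>0$. We write $\|\mu\|$ for the total variation of a complex measure.

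\medskip\noindent{\bf Assumption A$(d,E,K)$:} {\it Assumption L$(d,K)$ holds, $E$ is admissible, and
\begin{equation}\label{model}
f(\lambda)=\lambda^{-2d}\Big(c+\int_E\lambda^\delta\,\mu(d\delta)\Big)\quad\text{for }0<\lambda\le1,\qquad c\ge1/K,\quad c+\|\mu\|\le K.
\end{equation}}

Let $\mathcal F(E,K)$ be the class of processes satisfying this assumption for some $|d|\le D$. Outside $[-1,1]$ the spectral density is only required to be integrable.

Let $\psi$ be a complex wavelet whose Fourier transform is smooth and supported in $[1/4,1/2]$. Put $\phi=|\widehat\psi|^2$, normalized by $\int\phi=1$, and $\Phi(s)=\int\phi(u)u^s\,du$. Let $h$ be a smooth real taper supported in $(0,1)$ with $\int h^2=1$, and put $h_t=h(t/N)$. At the scale $a=e^x\ge1$, define the wavelet coefficients and their non-decimated sample variance by
$$e(a,b):=\frac1{\sqrt a}\sum_{t=1}^Nh_tX_t\,\overline{\psi\Big(\frac{t-b}a\Big)},\qquad T_N(x):=\frac{\sum_{b\in\Z}|e(e^x,b)|^2}{\sum_th_t^2}.$$
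With $\phi_x(\lambda)=e^x\phi(e^x\lambda)$ and $J_N(\lambda)=(2\pi\sum_th_t^2)^{-1/2}\sum_th_tX_te^{-it\lambda}$, Parseval's identity gives
$$T_N(x)=\int\phi_x(\lambda)|J_N(\lambda)|^2d\lambda,\qquad\text{an estimator of}\qquad v(x):=\int\phi_x(\lambda)f(\lambda)\,d\lambda .$$

\begin{popy}\label{prop0}
Under Assumption A$(d,E,K)$, for all $x\ge0$,
\begin{equation}\label{vform}
v(x)=e^{2dx}\Big(c_\psi+\int_Ee^{-\delta x}\nu(d\delta)\Big),\qquad c_\psi\ge\frac1{4K},\quad c_\psi+\|\nu\|\le4K,
\end{equation}
with $c_\psi=c\,\Phi(-2d)$ and $\nu(d\delta)=\Phi(\delta-2d)\mu(d\delta)$.
\end{popy}

The upper bounds use (\ref{model}) only through this property, so we give it a name.

\medskip\noindent{\bf Assumption B$(d,E,K)$:} {\it Assumption L$(d,K)$ holds, $E$ is admissible, and (\ref{vform}) holds for some $c_\psi$ and $\nu$.}

\medskip
We shall combine all the scales between $1$ and $N$, with weights specified by their Laplace transform. Let $\Pi=\{\delta\in\C:\re\delta>-1/2\}$. By the Paley--Wiener theorem, the formula
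\begin{equation}\label{PW}
W(\delta)=\int_0^\infty w(x)e^{-(\delta+1/2)x}dx
\end{equation}
identifies $L^2(0,\infty)$ with the Hardy space $H^2(\Pi)$, and $\|W\|^2:=\frac1{2\pi}\int|W(-\frac12+iy)|^2dy=\|w\|_2^2$. For $\theta\in\R$, define
$$S_N(W,\theta):=\int_0^{\log N}w(x)e^{-(2\theta+1/2)x}\,T_N(x)\,dx.$$
Throughout the paper $s_N:=(\log N)^{-2}$ and $N$ is large enough. The letter $C$ denotes constants which depend neither on $N$ nor on the process within the class considered.

\begin{prop}\label{noise}
Under Assumption L$(d,K)$,
\begin{equation}\label{pointwise}
\E|T_N(x)-v(x)|^2\le C\,e^{(4d+1)x}/N\qquad\text{for }0\le x\le\log N.
\end{equation}
Moreover, for all $W\in H^2(\Pi)$ and $|\theta-d|\le s_N$,
\begin{equation}\label{Z}
Z_N(w,\theta):=S_N(W,\theta)-\int_0^\infty w(x)e^{-(2\theta+1/2)x}v(x)\,dx\quad\text{satisfies}\quad\E|Z_N(w,\theta)|^2\le C\,\frac{\|W\|^2}N.
\end{equation}
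\end{prop}

Under Assumption B$(d,E,K)$, with $\eta=2(\theta-d)$, Fubini's theorem therefore gives
\begin{equation}\label{key}
S_N(W,\theta)=c_\psi W(\eta)+\int_EW(\delta+\eta)\,\nu(d\delta)+Z_N(w,\theta).
\end{equation}
The signal is the value of $W$ near $0$, the bias depends on its values near $E$, and the noise depends on its values on the boundary of $\Pi$. This is how harmonic measure enters the problem.

\section{Minimax estimators of the memory parameter and a central limit theorem}\label{S3}
We start from a rough estimator. Let $x_N=\sqrt{\log N}$, and let $\theta_N$ be a point of the grid $s_N\Z\cap[-1,1]$ nearest to $\frac12\log\big(T_N(x_N+1)/T_N(x_N)\big)$. Given a bounded analytic function $P$ on $\Pi$, define
\begin{equation}\label{est}
W_0(\delta):=\frac{P(\delta)}{(1+\delta)^2},\qquad W_1(\delta):=\delta\,W_0(\delta),\qquad
\widehat d_N(P):=\theta_N-\frac12\re\frac{S_N(W_1,\theta_N)}{S_N(W_0,\theta_N)}.
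\end{equation}
The estimator is truncated to $[-1/2,1/2]$, and undefined expressions are set to $0$.

\begin{prop}\label{risk}
Under Assumption B$(d,E,K)$, we have $\E|\widehat d_N(P)-d|^2\le C\big(\rho_N(P,E)^2+p_N\big)$, where
$$\rho_N(P,E):=\sup_{-2s_N\le\eta\le2s_N}\frac{N^{-1/2}\sup_\Pi|P|+\sup_{\delta\in E}|P(\delta+\eta)|}{|P(\eta)|},\qquad p_N:=\frac{e^{x_N}}{Ns_N^2}=N^{-1+o(1)}.$$
The constant does not depend on $P$, and depends on $E$ only through a lower bound for $d'$.
\end{prop}

Let $\omega_E(z)$ be the probability that a planar Brownian motion started at $z\in\Pi$ hits $E$ before leaving $\Pi$. Define
$$\gamma(E):=\frac{1-\omega_E(0)}2,\qquad \mathcal R_N(E,K):=\inf_{\widehat d}\ \sup_{\mathcal F(E,K)}\big(\E|\widehat d-d|^2\big)^{1/2},$$
where the infimum is over all measurable functions of $(X_1,\ldots,X_N)$. By the gambler's ruin formula, the half-plane $\{\re\delta\ge d'\}$ has exponent $d'/(1+2d')$. Hence $d'/(1+2d')\le\gamma(E)\le1/2$ for every admissible $E$.

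\begin{thm}\label{main}
Let $E$ be admissible and $K\ge40/(1-2D)$. Then $\mathcal R_N(E,K)=N^{-\gamma(E)+o(1)}$. More precisely:
\begin{enumerate}
\item[(i)] For every $\gamma<\gamma(E)$ there are rational functions $P_N$, depending only on $E$, $\gamma$ and $N$, such that $\rho_N(P_N,E)\le CN^{-\gamma}$. Hence $\sup_{\mathcal F(E,K)}\E|\widehat d_N(P_N)-d|^2\le CN^{-2\gamma}$.
\item[(ii)] $\mathcal R_N(E,K)\ge C^{-1}N^{-\gamma(E)}$. This remains true if the supremum is restricted to Gaussian processes with $d$ in a given open subinterval of $(-D,D)$.
\end{enumerate}
\end{thm}

The most natural case is $E=[d',\infty)$, where the corrections are arbitrary mixtures of real powers. For $M>1$, define the following Chebyshev function of imaginary degree:
\begin{equation}\label{cheb}
P_{d',M}(\delta):=\cosh\Big(\frac{\log M}\pi\,\arccos\frac{1+2\delta}{1+2d'-4s_N}\Big).
\end{equation}

\begin{thm}\label{ray}
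Let $E=[d',\infty)$ and $K\ge40/(1-2D)$. Then $\gamma(E)=\gamma_{d'}=\frac1\pi\arccos\frac1{1+2d'}$, and
$$C^{-1}N^{-\gamma_{d'}}\le\mathcal R_N(E,K)\le\sup_{\mathcal F(E,K)}\big(\E|\widehat d_N(P_{d',N})-d|^2\big)^{1/2}\le C\,N^{-\gamma_{d'}}.$$
The lower bound holds even over Gaussian processes for which $\mu$ is positive and finitely supported.
\end{thm}

Taking $M$ slightly larger than $N$ makes the bias negligible.

\begin{thm}\label{clt}
Let $X$ satisfy Assumption A$(d,[d',\infty),K)$, and let $M=M_N$ satisfy $M/N\to\infty$ and $\log M/\log N\to1$. Then
$$\sqrt{\frac NM}\;M^{\gamma_{d'}}\big(\widehat d_N(P_{d',M})-d\big)\xrightarrow[N\to\infty]{\mathcal L}\mathcal N\big(0,\sigma^2(d)\big),\qquad
\sigma^2(d):=\frac{\int h^4}{\Phi(-2d)^2}\int_\R\frac{|\Phi(-2d-\frac12+iy)|^2}{1+4y^2}\,dy.$$
\end{thm}

\begin{rem}
\begin{enumerate}
\item The variance is continuous in $d$ and does not involve $c$, $\mu$, $d'$ or the law of $\xi_0$. Plugging in the estimator gives confidence intervals whose length exceeds the minimax rate by a factor growing as slowly as one wishes.
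\item The log-log regression of Bardet and Bibi (2010) starts above the scale $N^{\alpha^*}$, where $\alpha^*=1/(1+2d')$. The proof of Theorem \ref{clt} shows that our Gaussian limit is produced by the scales below $N^{3\alpha^*/4}$. The gain thus comes from scales which the regression discards.
\item The term $o(1)$ in Theorem \ref{main} cannot be removed for every $E$; see Remark \ref{even}.
\end{enumerate}
\end{rem}

\section{A goodness-of-fit test and adaptive estimators}\label{S4}
Let $\mathcal V(E,K)$ be the set of all functions of the form (\ref{vform}) with $|d|\le1/2$. Define
$$\Delta_N(E,K):=\inf_{u\in\mathcal V(E,K)}N\int_0^{\log N}|T_N(x)-u(x)|^2e^{-(4\theta_N+1)x}dx,$$
and reject the model $(E,K)$ when $\Delta_N(E,K)>(\log N)^2$.

\begin{thm}\label{gof}
Under Assumption B$(d,E,K)$, the probability of rejection is at most $C/\log N$. If $X$ satisfies Assumption L$(d,K')$ for some $d$ and $K'$, and $v\notin\mathcal V(E,K)$, the probability of rejection tends to $1$.
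\end{thm}

Both adaptive estimators use an intersection rule in the spirit of Lepski (1990) and Goldenshluger and Nemirovski (1997). Given closed intervals $I_1,\ldots,I_p$, start from $[-1/2,1/2]$ and intersect successively with $I_1,\ldots,I_p$, skipping any interval which would make the result empty. The {\it output} is the midpoint of the final interval. Clearly,
\begin{equation}\label{ici}
\text{if $I_1,\ldots,I_k$ all contain $d$, then the output belongs to $I_k$.}
\end{equation}

\noindent{\bf Unknown $d'$.} Fix $0<d'_-<d'_+$. For each $d'_k=d'_-+(k-1)/\log N$ in $[d'_-,d'_+]$, let $I_k$ have center $\widehat d_N(P_{d'_k,N})$ and radius $N^{-\gamma_{d'_k}}\log N$. Call the output $\check d_N$.

\medskip\noindent{\bf Unknown $E$.} Consider the countable family of admissible sets of the form
\begin{equation}\label{family}
\{\re\delta\ge s\}\cap\big(\{|\delta|\ge n\}\cup\text{a finite union of closed dyadic squares}\big),
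\end{equation}
with $s>0$ rational and $n\ge1$ an integer. Enumerate once and for all the triples $(E_k,K_k,\gamma^{(k)})$, where $E_k$ is in this family, $K_k\ge1$ is an integer and $\gamma^{(k)}\in(0,\gamma(E_k))$ is rational. Let $\widehat d^{(k)}_N$ be the estimator of Theorem \ref{main}(i) for $E_k$ and an exponent in $(\gamma^{(k)},\gamma(E_k))$. For $k\le N$, let $I_k=\R$ if the model $(E_k,K_k)$ is rejected. Otherwise let $I_k$ have center $\widehat d_N^{(k)}$ and radius $N^{-\gamma^{(k)}}$. Call the output $\widetilde d_N$. The idea of testing along a countable list goes back at least to Cover (1973).

\begin{thm}\label{adapt}
\begin{enumerate}
\item[(i)] Uniformly over $d'\in[d'_-,d'_+]$ and $\mathcal F([d',\infty),K)$,
$$\Pr\big(|\check d_N-d|>C\,N^{-\gamma_{d'}}\log N\big)\le C/\log N.$$
\item[(ii)] If $X$ satisfies Assumption A$(d,E,K)$, or only B$(d,E,K)$, for some $d$, $E$ and $K$, then
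$$N^\gamma(\widetilde d_N-d)\xrightarrow[N\to\infty]{\mathcal P}0\qquad\text{for every }\gamma<\gamma(E).$$
\end{enumerate}
\end{thm}

Planar Brownian motion does not hit points. Finitely many corrections therefore do not lower the exponent, even when nothing is known about them.

\begin{cor}\label{expansion}
Let $X$ satisfy Assumption L$(d,K)$ and, as $\lambda\downarrow0$,
\begin{equation}\label{exp}
f(\lambda)=\lambda^{-2d}\Big(c+\sum_{j=1}^pc_j\lambda^{\delta_j}(\log\lambda)^{k_j}+O(\lambda^\beta)\Big),
\end{equation}
with $c>0$, $\beta>0$, $\re\delta_j>0$ and integers $p,k_j\ge0$, all unknown. Then $N^\gamma(\widetilde d_N-d)\to0$ in probability for every $\gamma<\beta/(1+2\beta)$. If such an expansion exists for every $\beta$, this holds for every $\gamma<1/2$.
\end{cor}

\begin{rem}\label{sums}
\begin{enumerate}
\item Theorem \ref{adapt}(ii) and Corollary \ref{expansion} concern a fixed process, as does the adaptive theorem of Bardet and Bibi (2010). No uniformity is claimed there, and $\widetilde d_N$ is not designed for computation. The estimators $\widehat d_N(P_{d',M})$ and $\check d_N$ only require Fourier inversions and integrals.
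\item Except for Theorem \ref{clt}, the proofs use linearity only as follows: $X$ is second order stationary, and the $X_t$ lie in the closed span of a sequence of independent standardized variables with fourth moments at most $K$. Sums of independent linear processes are therefore covered too.
\end{enumerate}
\end{rem}

\section{Examples}\label{S5}
The comparisons in this section concern asymptotic exponents. We make no claim about finite sample performance.

\medskip\noindent{\bf Superpositions.} Consider a sum of independent FARIMA$(0,d_j,0)$ processes, whose standardized innovations have bounded fourth moments:
$$f(\lambda)=\sum_{j\ge0}c_j|2\sin(\lambda/2)|^{-2d_j},\qquad c_j>0,\quad\sum_jc_j<\infty.$$
Suppose that $d_0=d$ and $-1/2\le d_j\le d-d'/2$ for $j\ge1$, so that $d'<2$. The functions $(2\sin(\lambda/2)/\lambda)^{-2d_j}$ are even, analytic and uniformly bounded on the disc $|\lambda|\le2$. Expanding them in powers of $\lambda$ gives (\ref{model}) with $E=[d',\infty)$. Table \ref{tab} compares the resulting exponent with the classical one.

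\begin{table}[ht]
\centering
\begin{tabular}{|c|cccccc|}
\hline
$d'$&0.05&0.1&0.2&0.5&1&2\\
\hline
$d'/(1+2d')$&0.045&0.083&0.143&0.250&0.333&0.400\\
$\gamma_{d'}$&0.137&0.186&0.247&0.333&0.392&0.436\\
\hline
\end{tabular}
\caption{\it Minimax exponents under (\ref{holder}) and for mixtures of real powers.}\label{tab}
\end{table}

\noindent{\bf Standard models.} Fractional Gaussian noises and invertible FARIMA$(p,d,q)$ processes have expansions (\ref{exp}) to every order. So do the Gaussian processes with density $\lambda^{-2d}(1+\lambda^{d'})$ in the benchmark of Bardet and Bibi (2010), and all finite sums of independent processes of these types, including a long memory signal with added white noise. With finite fourth moments, the same estimator $\widetilde d_N$ has rate $N^{-1/2+o(1)}$ in all these cases. Such a rate was known for particular families, such as FARIMA processes, with methods built on their exponents. Here the exponents need not be known.

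\medskip\noindent{\bf No structure.} Under (\ref{holder}) alone, Corollary \ref{expansion} with $p=0$ shows that $\widetilde d_N$ keeps the classical exponent $d'/(1+2d')$.

\section{Proofs}\label{S6}
Put $k_N(u)=N(1+N|u|)^{-4}$ and $H_N(u)=(2\pi\sum_th_t^2)^{-1/2}\sum_th_te^{-itu}$. Then $\int_{-\pi}^\pi|H_N|^2=1$, and Poisson summation gives
\begin{equation}\label{taper}
|H_N(u)|\le C\sqrt N(1+N|u|)^{-4}=C\,k_N(u)^{1/2}(1+N|u|)^{-2}\qquad\text{for }|u|\le3\pi/2.
\end{equation}
The covariance of the tapered Fourier transform is
$$R(\lambda,\lambda'):=\E J_N(\lambda)\overline{J_N(\lambda')}=\int_{-\pi}^\pi f(u)H_N(\lambda-u)\overline{H_N(\lambda'-u)}\,du .$$
We begin with two lemmas.

\begin{lem}\label{kernel}
Under Assumption L$(d,K)$,
\begin{align}
\int_{-\pi}^\pi f(u)k_N(\lambda-u)\,du&\le C(|\lambda|+1/N)^{-2d}&&\text{for }|\lambda|\le1/2,\label{conv}\\
|R(\lambda,\lambda')|&\le C|\lambda\lambda'|^{-d}(1+N|\lambda-\lambda'|)^{-2}&&\text{for }|\lambda|,|\lambda'|\in\mathcal I_N:=[1/(4N),1/2].\label{Rbound}
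\end{align}
If $f(u)=|u|^{-2d}$ on $[-\pi,\pi]$, then (\ref{conv}) holds for $|\lambda|\le1$.
\end{lem}
\begin{proof}
A shift by at most $1/N$ changes $k_N$ by a factor at most $16$. So for (\ref{conv}) we may assume $\lambda\ge1/N$. We split the integral in three parts.
\begin{itemize}
\item On $|u|\le\lambda/2$, we have $k_N(\lambda-u)\le2/\lambda$, and the integral of $f$ is at most $C\lambda^{1-2d}$.
\item On $\lambda/2<|u|\le1$, we have $f(u)\le K\lambda^{-2d}\max(2,|u|/\lambda)\le C\lambda^{-2d}(1+N|\lambda-u|)$.
\item On $|u|>1$, we have $k_N(\lambda-u)\le CN^{-3}\le C\lambda^{-2d}$, and $\int f\le K$.
\end{itemize}
Each part contributes at most $C\lambda^{-2d}$. For a pure power the second bound extends to $|u|\le\pi$, and the third is not needed. Finally, (\ref{Rbound}) follows from (\ref{taper}), the inequality $(1+N|\lambda-u|)(1+N|\lambda'-u|)\ge1+N|\lambda-\lambda'|$, the Cauchy--Schwarz inequality and (\ref{conv}).
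\end{proof}

The second lemma is a form of the classical two-constants theorem.

\begin{lem}\label{two}
Let $E$ be admissible. If $V\in H^2(\Pi)$, $\|V\|\le\sqrt N$ and $\sup_E|V|\le1$, then $|V(z)|\le CN^{\gamma(E)}$ for $|z|\le1/\log N$.
\end{lem}
\begin{proof}
Let $\mathsf B$ be a Brownian motion started at $z$, with $|z|\le1/4$. Let $\sigma_E$ be its hitting time of $E$, and $\sigma_s$ its hitting time of the line $\re\delta=-1/2+s$, where $0<s<1/8$. To the right of this line, $\log^+|V|$ is bounded, continuous and subharmonic, and it vanishes on $E$. Since $\log^+y\le\log\sqrt N+y^2/N$, optional stopping gives
$$\log^+|V(z)|\le\E\log^+|V(\mathsf B_{\sigma_s\wedge\sigma_E})|\le\Pr(\sigma_s<\sigma_E)\log\sqrt N+N^{-1}\E|V(\mathsf B_{\sigma_s})|^2.$$
The point $\mathsf B_{\sigma_s}$ has a Cauchy density bounded by $8/\pi$, and the integral of $|V|^2$ over the line is at most $2\pi N$. The last term is thus at most $16$. Letting $s\downarrow0$ gives $|V(z)|\le e^{16}N^{(1-\omega_E(z))/2}$. Finally $\omega_E$ is harmonic near $0$, so $\omega_E(z)=\omega_E(0)+O(|z|)$.
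\end{proof}

We shall also use a continuity property. Let $E_n\supset E$ be closed sets such that each compact set disjoint from $E$ is disjoint from $E_n$ for large $n$. The Brownian path up to its exit from $\Pi$ is compact, so dominated convergence gives
\begin{equation}\label{cont}
\omega_{E_n}(0)\to\omega_E(0).
\end{equation}

\begin{proof}[Proof of Property \ref{prop0}]
Insert (\ref{model}) in $v(x)=\int\phi(u)f(ue^{-x})du$. As $\phi$ is a probability density on $[1/4,1/2]$, we have $|\Phi(s)|\le4$ for $\re s\ge-1$, and $\Phi(-2d)\ge1/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{noise}]
{\bf Step 1: variance.} Let $g$ be real, bounded and supported in $\mathcal I_N$, and put $G(\lambda)=\lambda^{-2d}g(\lambda)$. Write $J_N(\lambda)=\sum_sb_\lambda(s)\xi_s$. Then $Q:=\int g|J_N|^2$ satisfies
$$Q-\E Q=\sum_{s,t}A_{st}(\xi_s\xi_t-\I_{s=t}),\qquad A_{st}=\re\int g(\lambda)b_\lambda(s)\overline{b_\lambda(t)}\,d\lambda.$$
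Since $\sum_sb_\lambda(s)\overline{b_{\lambda'}(s)}=R(\lambda,\lambda')$ and $b_{-\lambda}=\overline{b_\lambda}$,
\begin{equation}\label{HS}
2\sum_{s,t}A_{st}^2=\iint g(\lambda)g(\lambda')\big(|R(\lambda,\lambda')|^2+|R(\lambda,-\lambda')|^2\big)\,d\lambda\,d\lambda'.
\end{equation}
By (\ref{Rbound}) and Young's inequality, this is at most $C\|G\|_2^2/N$. Hence
\begin{equation}\label{varQ}
\Var Q=2\sum_{s\ne t}A_{st}^2+(\E\xi_0^4-1)\sum_sA_{ss}^2\le C\|G\|_2^2/N.
\end{equation}

\noindent{\bf Step 2: bias.} For $0\le x\le\log N$, the function $\phi_x$ is supported in $S=[e^{-x}/4,e^{-x}/2]\subset\mathcal I_N$, and
$$\E T_N(x)-v(x)=\iint_{[-\pi,\pi]^2}f(u)\big(\phi_x(\lambda)-\phi_x(u)\big)|H_N(\lambda-u)|^2\,d\lambda\,du.$$
We have $|\phi_x(\lambda)-\phi_x(u)|\le Ce^{2x}|\lambda-u|(\I_S(\lambda)+\I_S(u))$, and $|y|\,|H_N(y)|^2\le Ck_N(y)/N$ for $|y|\le3\pi/2$. With (\ref{conv}) this gives
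\begin{equation}\label{bias}
|\E T_N(x)-v(x)|\le\frac{Ce^{2x}}N\int_S\lambda^{-2d}d\lambda\le\frac{Ce^{(2d+1)x}}N.
\end{equation}
Together with (\ref{varQ}) for $g=\phi_x$, this proves (\ref{pointwise}).

\medskip\noindent{\bf Step 3: weighted sums.} We may assume that $w$ is real. Let $\eta=2(\theta-d)$ and $\bar w(x)=w(x)e^{-\eta x}\I_{0\le x\le\log N}$, so that $\|\bar w\|_2\le C\|w\|_2$. Then $S_N(W,\theta)=\int g|J_N|^2$ with $g=\int\bar w(x)e^{-(2d+1/2)x}\phi_x\,dx$, and
\begin{equation}\label{G}
G(\lambda)=\lambda^{-1/2}(\bar w*\chi)(-\log\lambda),\qquad\chi(t):=e^{-(1/2-2d)t}\phi(e^{-t}).
\end{equation}
Thus $\|G\|_2=\|\bar w*\chi\|_2\le C\|w\|_2$, and (\ref{varQ}) bounds the variance of $Z_N$. By (\ref{bias}), the bound $v(x)\le Ce^{2dx}$ and the Cauchy--Schwarz inequality,
$$|\E Z_N(w,\theta)|\le\frac CN\int_0^{\log N}|w(x)|e^{x/2}dx+C\int_{\log N}^\infty|w(x)|e^{-(\eta+1/2)x}dx\le\frac{C\|w\|_2}{\sqrt N}.\qedhere$$
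\end{proof}

\begin{proof}[Proof of Proposition \ref{risk}]
For $x\in\{x_N,x_N+1\}$, we have $v(x)/(c_\psi e^{2dx})=1+O(e^{-d'x_N})=1+o(s_N)$. By (\ref{pointwise}) and Markov's inequality, $|T_N(x)/(c_\psi e^{2dx})-1|\le s_N/4$ at both points, except on an event of probability at most $Cp_N$. Therefore
\begin{equation}\label{pilot}
\Pr(|\theta_N-d|>s_N)\le Cp_N.
\end{equation}
There are at most three grid points $\theta$ with $|\theta-d|\le s_N$. Fix one, let $\eta=2(\theta-d)$, and define $U_0$ and $U_1$ by
$$S_N(W_0,\theta)=c_\psi W_0(\eta)(1+U_0),\qquad S_N(W_1,\theta)=c_\psi W_0(\eta)(\eta+U_1).$$
For $j=0,1$ we have $|W_j|\le4|P|$ on $\Pi$ and $\|W_j\|\le C\sup_\Pi|P|$. So (\ref{Z}) and (\ref{key}) give $\E|U_j|^2\le C\rho_N(P,E)^2$. On the event $\theta_N=\theta$, before truncation,
\begin{equation}\label{ratio}
\widehat d_N(P)-d=-\frac12\re\frac{U_1-\eta U_0}{1+U_0}.
\end{equation}
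If $|U_0|\le1/2$, the error is at most $|U_0|+|U_1|$. Otherwise the truncated estimator has error at most $1\le2|U_0|$. Summing over the three grid points and using (\ref{pilot}) ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The proof has three steps. Write $\omega=\omega_E(0)$.

\medskip\noindent{\bf Step 1: the upper bound.} As $\omega<1-2\gamma$, we can choose $\kappa\in(0,1)$ with $(\omega+4\kappa)/(1-\kappa)\le1-2\gamma$. Take $L\ge3/\kappa$ such that $E_L=E\cap\{|\delta|\le L+1\}$ is nonempty. Let $F$ be the closed $s$-neighborhood of $E_L$, where $s<\min(d',1)/2$ is so small that $\omega_F(0)\le\omega+\kappa$. This is possible by (\ref{cont}).

The hitting probability of a compact set is the Green potential of its equilibrium measure (Port and Stone, 1978, Chapter 6). That is, there is a finite positive measure $\mathsf m$ on $\partial F$ such that
$$\omega_F(z)=\int\log\Big|\frac{z+\bar\zeta+1}{z-\zeta}\Big|\,\mathsf m(d\zeta)\qquad\text{for }z\in\Pi\setminus\partial F.$$
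Choose $r\le s/2$ such that $\omega_F\le\omega+2\kappa$ on $F_0=\{|z|\le r\}$. Let $F_1$ be the closed $r$-neighborhood of $E_L$, on which $\omega_F=1$. The kernel is uniformly continuous on $(F_0\cup F_1)\times\partial F$. So we may replace $\mathsf m$ by a finitely supported measure with rational masses, changing the potential by at most $\kappa$ on $F_0\cup F_1$. This measure consists of masses $1/n$ at points $\zeta_1,\ldots,\zeta_p$, with repetitions allowed. Put
$$B(z)=\Big(1+\frac{z+1/2}L\Big)^{-3n}\prod_{j=1}^p\frac{z-\zeta_j}{z+\bar\zeta_j+1}.$$
Every factor has modulus at most $1$ on $\Pi$. The product over $j$ has modulus at most $e^{-n(1-\kappa)}$ on $F_1$, and at least $e^{-n(\omega+3\kappa)}$ on $F_0$. The first factor has modulus at least $e^{-3n/L}$ on $F_0$. A point within distance $r$ of $E\setminus E_L$ satisfies $\re z\ge0$ and $|z|\ge L$, so there the first factor has modulus at most $2^{-3n/2}\le e^{-n}$. Hence
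$$|B|\le e^{-n(1-\kappa)}\ \text{ within distance $r$ of $E$},\qquad|B|\ge e^{-n(\omega+4\kappa)}\ \text{ on }F_0.$$
Let $P_N=B^m$ with $m=\lceil\log N/(2n(1-\kappa))\rceil$. Then $|P_N|\le1$ on $\Pi$, $|P_N|\le N^{-1/2}$ within distance $r$ of $E$, and $|P_N|\ge C^{-1}N^{\gamma-1/2}$ on $F_0$. Thus $\rho_N(P_N,E)\le CN^{-\gamma}$. Since $\gamma<1/2$, Proposition \ref{risk} gives (i).

\medskip\noindent{\bf Step 2: corrections can imitate a change of $d$.} Fix $\kappa\in(0,1/4]$. We show that there is a constant $C_1$ such that, for $\varepsilon=\kappa N^{-\gamma(E)}/(2C_1)$,
\begin{equation}\label{decomp}
\lambda^{-2\varepsilon}=1+b+\int_E\lambda^\delta\mu(d\delta)+r(\lambda)\ \text{ on }(0,1],\qquad|b|\le\kappa,\quad\|\mu\|\le\kappa,\quad\|r\|_2\le\frac\kappa{\sqrt N},
\end{equation}
where all terms are real and $\mu$ is finitely supported.

For a real $g\in L^2(0,1)$, put $W(z)=\int_0^1g(\lambda)\lambda^zd\lambda$. This is (\ref{PW}) with $w(x)=g(e^{-x})e^{-x/2}$, so $\|W\|=\|g\|_2$. Define
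$$\mathsf p(g)=|W(0)|+\sup_E|W|+N^{-1/2}\|W\|.$$
Suppose that $\mathsf p(g)\le1$, and let $V(z)=z^{-1}\big(W(z)-W(0)/(1+z)\big)$. Then $V\in H^2(\Pi)$, $\|V\|\le2(\sqrt N+1)$ and $\sup_E|V|\le2/d'$. By Lemma \ref{two}, $|V(-2\varepsilon)|\le CN^{\gamma(E)}$ whenever $0<2\varepsilon\le1/\log N$. By homogeneity, for all $g$ and all such $\varepsilon$,
\begin{equation}\label{dual}
\Big|\int_0^1g(\lambda)(\lambda^{-2\varepsilon}-1)\,d\lambda\Big|=|W(-2\varepsilon)-W(0)|\le C_1\varepsilon N^{\gamma(E)}\mathsf p(g).
\end{equation}
Our choice of $\varepsilon$ is allowed because $\gamma(E)>0$, and it makes the right-hand side equal to $\kappa\,\mathsf p(g)/2$.

Let $\mathcal O$ be the set of real functions $b+\re\int_E\lambda^\delta\mu(d\delta)+r(\lambda)$ with $|b|\le1$, $\mu$ finitely supported, $\|\mu\|\le1$ and $\|r\|_2<N^{-1/2}$. It is open and convex in $L^2(0,1)$, and its support function is $\mathsf p$. If $(\lambda^{-2\varepsilon}-1)/\kappa$ were outside $\mathcal O$, the Hahn--Banach theorem would give $g\ne0$ with $\int g\,(\lambda^{-2\varepsilon}-1)\ge\kappa\,\mathsf p(g)$, contradicting (\ref{dual}). As $E$ is symmetric, the real part can be removed by averaging $\mu$ with the conjugate of its reflection. This proves (\ref{decomp}), with $\mu$ real if $E$ is real.

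\medskip\noindent{\bf Step 3: two Gaussian processes.} Fix $d_0\in(-D,D)$ and let $d_1=d_0-\varepsilon$. Let $f_0(\lambda)=|\lambda|^{-2d_0}$ on $[-\pi,\pi]$. Let $f_1$ be the even function equal to $f_0$ on $(1,\pi]$ and to $\lambda^{-2d_1}(1+b+\int\lambda^\delta\mu(d\delta))$ on $(0,1]$. Then $0<f_1\le\frac32f_0$ and $\int f_0\le20/(1-2D)$. A centered stationary Gaussian process with a spectral density has the law of a two-sided linear process. So both Gaussian processes belong to $\mathcal F(E,K)$, with memory parameters $d_0$ and $d_1$.

Write $f_1=(1-q)f_0$. On $(0,1]$ we have $q=\lambda^{2\varepsilon}r=1-\lambda^{2\varepsilon}(1+b+\int\lambda^\delta\mu(d\delta))$. Hence
\begin{equation}\label{q}
\int_0^1q^2\le\kappa^2/N,\qquad|q(\lambda)|\le2\kappa+2\varepsilon\log(1/\lambda).
\end{equation}
Let $\Sigma_0,\Sigma_1$ be the covariance matrices of $(X_1,\ldots,X_N)$, and $a_1,\ldots,a_N$ the eigenvalues of $I-\Sigma_0^{-1}\Sigma_1$. Simultaneous diagonalization gives a basis $(e_j)$ of the span of $e^{i\lambda},\ldots,e^{iN\lambda}$, orthonormal in $L^2(f_0)$, with $a_j=\int q|e_j|^2f_0$. By Jensen's inequality,
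$$\sum_ja_j^2\le\int q^2f_0\sum_j|e_j|^2.$$
The de la Vall\'ee Poussin kernel $\Upsilon_N$ reproduces trigonometric polynomials of degree at most $N$, and $\Upsilon_N(u)^2\le CNk_N(u)$ for $|u|\le3\pi/2$. Thus $e_j(\lambda)$ is the scalar product of $e_j$ with $\Upsilon_N(\lambda-\cdot)/f_0$ in $L^2(f_0)$. Bessel's inequality and (\ref{conv}), applied to $1/f_0$, give
$$\sum_j|e_j(\lambda)|^2\le\int_{-\pi}^\pi\Upsilon_N(\lambda-u)^2|u|^{2d_0}du\le CN(|\lambda|+1/N)^{2d_0}\qquad\text{for }|\lambda|\le1.$$
With (\ref{q}), we obtain
$$\sum_ja_j^2\le CN\int_{1/N}^1q^2\,d\lambda+CN\int_0^{1/N}q^2\,(N\lambda)^{-2D}d\lambda\le C\big(\kappa^2+\varepsilon^2\log^2N\big),$$
where $C$ does not depend on $\kappa$. For $\kappa$ small and $N$ large, this is at most $1/4$. The Kullback--Leibler divergence between the two samples is then
$$\frac12\sum_j\big(-a_j-\log(1-a_j)\big)\le\frac12\sum_ja_j^2\le\frac18.$$
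By Pinsker's inequality, their total variation distance is at most $1/4$. So under one of the two laws, any estimator has error at least $\varepsilon/2$ with probability at least $3/8$. This proves (ii).
\end{proof}

\begin{rem}\label{even}
Let $E=\{2,4,6,\ldots\}$, so that $\gamma(E)=1/2$. Even polynomials approximate $\log\lambda$ arbitrarily well in $L^2(0,1)$, and $\lambda^{-2\varepsilon}=1-2\varepsilon\log\lambda+O(\varepsilon^2)$ in that space. Hence (\ref{decomp}) holds with $\varepsilon=t/\sqrt N$, for any fixed $t$ and large $N$. Step 3 then gives $\sqrt N\,\mathcal R_N(E,K)\to\infty$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{ray}]
On $\{\re\zeta>0\}\setminus[1,\infty)$, the principal branch of $\arccos\zeta$ is analytic with real part in $(0,\pi/2)$. Its real part equals $\pi/2$ on the imaginary axis. Its boundary values on the two sides of $[1,\infty)$ are $\pm i\operatorname{arcosh}\zeta$. The function $\frac2\pi\re\arccos\frac{1+2z}{1+2d'}$ is therefore bounded and harmonic on $\Pi\setminus E$, with boundary values $1$ on $\partial\Pi$ and $0$ on $E$. So it equals $1-\omega_E(z)$, which gives $\gamma(E)=\gamma_{d'}$.

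As $\cosh$ is even, $\cosh(\tau\arccos\zeta)$ extends continuously, hence analytically, across $[1,\infty)$, where it equals $\cos(\tau\operatorname{arcosh}\zeta)$. Thus $P=P_{d',M}$ is analytic on $\Pi$. When $\log M\sim\log N$, uniformly for real $|\eta|\le2s_N$,
\begin{equation}\label{three}
\sup_\Pi|P|\le\sqrt M,\qquad\sup_{\delta\ge d'}|P(\delta+\eta)|\le1,\qquad P(\eta)=\cosh\big((\gamma_{d'}+O(s_N))\log M\big)\sim\tfrac12M^{\gamma_{d'}}.
\end{equation}
For $M=N$ we get $\rho_N(P,E)\le CN^{-\gamma_{d'}}$, and Proposition \ref{risk} gives the upper bound. The constants are uniform for $d'$ in compact subsets of $(0,\infty)$.

The lower bound is Theorem \ref{main}(ii). To obtain it with positive measures, write $\mu=\mu^+-\mu^-$ in (\ref{decomp}). Add to both processes of Step 3 an independent Gaussian process with spectral density $|\lambda|^{-2d_1}\I_{|\lambda|\le1}\int|\lambda|^\delta\mu^-(d\delta)\le f_0/4$. This does not increase the total variation distance. On $(0,1]$ the two densities become
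$$\lambda^{-2d_0}\Big(1+\int\lambda^{\delta+2\varepsilon}\mu^-(d\delta)\Big)\qquad\text{and}\qquad\lambda^{-2d_1}\Big(1+b+\int\lambda^\delta\mu^+(d\delta)\Big).$$
Both processes belong to $\mathcal F(E,K)$, with positive and finitely supported measures.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Put $\tau=(\log M)/\pi$ and $\alpha^*=1/(1+2d')$. Let $w_N$ be the real function corresponding to $2M^{-1/2}W_1$ through (\ref{PW}).

\medskip\noindent{\bf Step 1: the weights.} Since $\arccos(iy)=\pi/2-i\operatorname{arsinh}y$, the Fourier transform of $w_N$ is
$$\widehat w_N(y)=\frac{iy-1/2}{(iy+1/2)^2}\Big(e^{-i\tau\varphi_N(y)}+\frac1Me^{i\tau\varphi_N(y)}\Big),\qquad\varphi_N(y)=\operatorname{arsinh}\frac{2y}{1+2d'-4s_N}.$$
Hence $|\widehat w_N(y)|^2=(1+o(1))/(y^2+1/4)$ uniformly in $y$, and $\|w_N\|_2\to1$. Also $\tau\varphi_N(y)=\tau\operatorname{arsinh}(2\alpha^*y)+o(1)$ uniformly. The Riemann--Lebesgue lemma, after a change of variable, shows that $w_N\to0$ weakly in $L^2$.

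We have $|\varphi_N'|\le2\alpha^*+o(1)$, and the higher derivatives of $\varphi_N$ are bounded. Differentiating $\widehat w_N$ gives $\|x^kw_N\|_2\le(2\alpha^*\tau)^k(1+o(1))$ for each fixed $k$. Let $\bar w_N=w_N\I_{x\le\frac34\alpha^*\log N}$. Then $\limsup\|w_N-\bar w_N\|_2\le(8/(3\pi))^k$ for every $k$, so $\|w_N-\bar w_N\|_2\to0$.

\medskip\noindent{\bf Step 2: reduction to a quadratic form.} Let $Q=\int\bar w_N(x)e^{-(2d+1/2)x}T_N(x)dx$. Let $\theta$ be a grid point with $|\theta-d|\le s_N$, and $\eta=2(\theta-d)$. We have $Z_N(\bar w_N,\theta)=Z_N(\bar w_Ne^{-\eta x},d)$ and $\|\bar w_Ne^{-\eta x}-\bar w_N\|_2\to0$. Moreover (\ref{bias}) gives $\E Z_N(\bar w_N,d)=O(N^{-5/8})$. So by (\ref{Z}),
$$Z_N(w_N,\theta)=Q-\E Q+o_P(N^{-1/2}).$$
By (\ref{key}) and (\ref{three}), the variables in (\ref{ratio}) satisfy
$$U_1=\frac{1+o(1)}{c_\psi}M^{1/2-\gamma_{d'}}\big(Z_N(w_N,\theta)+O(M^{-1/2})\big),\qquad U_0=O_P\big(M^{1/2-\gamma_{d'}}N^{-1/2}\big)=o_P(1).$$
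Since $M/N\to\infty$, $\eta\to0$ and $Q$ does not depend on $\theta$, (\ref{pilot}) and (\ref{ratio}) yield
\begin{equation}\label{lin}
\sqrt{N/M}\;M^{\gamma_{d'}}\big(\widehat d_N(P_{d',M})-d\big)=-\frac{\sqrt N(Q-\E Q)}{2c\,\Phi(-2d)}+o_P(1).
\end{equation}

\noindent{\bf Step 3: the variance.} Let $g$, $G$ and $A$ be associated with $Q$ as in the proof of Proposition \ref{noise}, so that (\ref{G}) holds with $\bar w=\bar w_N$. Then $G$ is supported in $[N^{-3/4}/4,1/2]$, $|G|\le C\lambda^{-1/2}$ and $|G'|\le C\lambda^{-3/2}$. Also $G\to0$ pointwise, because $\bar w_N\to0$ weakly. Consequently,
\begin{equation}\label{Gprop}
\|G\|_\infty\le CN^{3/8},\qquad\|G'\|_2\le CN^{3/4},\qquad\|G\|_1\to0,\qquad\int_\kappa^1G^2\to0\ \text{ for all }\kappa>0.
\end{equation}
Since $\widehat\chi(y)=\Phi(-2d-\frac12+iy)$, Step 1 also gives
$$\|G\|_2^2\to\Lambda:=\frac1{2\pi}\int_\R\frac{|\Phi(-2d-\frac12+iy)|^2}{y^2+1/4}\,dy.$$
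In (\ref{HS}), the term with $R(\lambda,-\lambda')$ is $o(1/N)$ by (\ref{Rbound}), since $N(\lambda+\lambda')\ge N^{1/4}/2$. The other term, multiplied by $N$, is
$$\int_\R dy\int G(\lambda)G(\lambda')\,(\lambda\lambda')^{2d}|R(\lambda,\lambda')|^2d\lambda,\qquad\lambda'=\lambda+y/N.$$
The inner integral is bounded by $C(1+|y|)^{-4}$. Fix $y$, and substitute $u=\lambda-s/N$ in the integral defining $R$. By (\ref{taper}) and (\ref{conv}), the range $|s|>t$ contributes $O(t^{-2}\lambda^{-2d})$. For bounded $s$, we have $N^{-1/2}H_N(s/N)\to\widehat h(s)/\sqrt{2\pi}$. Since $f(u)\sim cu^{-2d}$, it follows that
$$\lambda^{2d}R(\lambda,\lambda+y/N)\to\frac c{2\pi}\int\widehat h(s)\overline{\widehat h(s+y)}\,ds=c\int h^2(t)e^{iyt}dt\qquad\text{as }\lambda\to0,\ N\lambda\to\infty.$$
By (\ref{Gprop}), $\|G(\cdot+y/N)-G\|_2\to0$ and the mass of $G^2$ concentrates on such frequencies. Dominated convergence and Plancherel's identity give
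\begin{equation}\label{varlim}
2N\sum_{s,t}A_{st}^2\to2\pi c^2\Lambda\int h^4.
\end{equation}

\noindent{\bf Step 4: normality.} By (\ref{taper}), the Cauchy--Schwarz inequality and (\ref{conv}),
$$|b_\lambda(s)|\le C\int_{-\pi}^\pi|H_N(\lambda-u)|\sqrt{f(u)}\,du\le CN^{-1/2}\lambda^{-d}\qquad\text{for }\lambda\in\mathcal I_N.$$
So $\sup_s|A_{ss}|\le C\|G\|_1/N$. Also $\sum_s|A_{ss}|\le\int|g(\lambda)|R(\lambda,\lambda)d\lambda\le C\|G\|_1$. Thus $\sum_sA_{ss}^2=o(1/N)$, and the diagonal part of $Q-\E Q$ is negligible.

Define $\mathcal B:L^2(\mathcal I_N)\to\ell^2(\Z)$ by $\mathcal Bk=\int k(\lambda)\lambda^db_\lambda\,d\lambda$. By (\ref{Rbound}), $\|\mathcal B\|^2=\|\mathcal B^*\mathcal B\|\le C/N$. The matrix $A$ is the entrywise real part of $\mathcal BG\mathcal B^*$, so its operator norm is at most $C\|G\|_\infty/N=o(N^{-1/2})$. The same holds after its diagonal is removed.

A quadratic form in independent, identically distributed, standardized variables, whose matrix is symmetric with zero diagonal, is asymptotically normal when its operator norm is negligible compared with its Hilbert--Schmidt norm (de Jong, 1987, Theorem 5.2). Infinite matrices reduce to finite ones by truncation. With (\ref{varlim}), we conclude that $\sqrt N(Q-\E Q)$ converges to $\mathcal N(0,2\pi c^2\Lambda\int h^4)$. The theorem follows from (\ref{lin}).
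\end{proof}

\begin{proof}[Proof of Theorem \ref{gof}]
Under Assumption B$(d,E,K)$, take $u=v$. On the event $|\theta_N-d|\le s_N$,
$$\Delta_N(E,K)\le CN\int_0^{\log N}|T_N(x)-v(x)|^2e^{-(4d+1)x}dx.$$
By (\ref{pointwise}), the right-hand side has expectation at most $C\log N$. Markov's inequality and (\ref{pilot}) give the first claim.

Now let $v\notin\mathcal V(E,K)$. We claim that $\inf_{u\in\mathcal V(E,K)}\int_0^n|v-u|^2>0$ for some $n$. Otherwise there are $u_n\in\mathcal V(E,K)$, with parameters $(d_n,c_n,\nu_n)$, such that $\int_0^n|v-u_n|^2\to0$. Along a subsequence, $d_n$ and $c_n$ converge, and $\nu_n$ converges weakly-$*$ in the dual of $C_0(E)$. The limits define some $u\in\mathcal V(E,K)$. For $k\in C_c^1(0,\infty)$, the functions $\delta\mapsto\int k(x)e^{(2d_n-\delta)x}dx$ belong to $C_0(E)$ and converge uniformly. Hence $\int ku_n\to\int ku$, so $v=u$, a contradiction.

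For this $n$, (\ref{pointwise}) gives $\int_0^n|T_N-v|^2\to0$ in probability. As $|\theta_N|\le1$, the ratio $\Delta_N(E,K)/N$ exceeds a positive constant with probability tending to $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{adapt}]
(i) Let $k$ be the largest index with $d'_k\le d'$. For $j\le k$ the process belongs to $\mathcal F([d'_j,\infty),K)$, so the upper bound of Theorem \ref{ray} gives $\Pr(d\notin I_j)\le C/\log^2N$. Since $k\le C\log N$, all these intervals contain $d$ with probability at least $1-C/\log N$. We conclude with (\ref{ici}) and $\gamma_{d'_k}\ge\gamma_{d'}-C/\log N$.

(ii) Let $\gamma<\gamma(E)$. In (\ref{family}), fix a rational $s\le d'$ and take the squares of side $2^{-n}$ which meet $E\cap\{|\delta|\le n\}$. The resulting sets contain $E$ and satisfy (\ref{cont}) as $n\to\infty$. So there is an index $k$, independent of $N$, with $E_k\supset E$, $K_k\ge K$ and $\gamma^{(k)}>\gamma$. By Theorem \ref{gof}, the model $(E_k,K_k)$ is accepted with probability tending to $1$.

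Let $j\le k$. If $v\notin\mathcal V(E_j,K_j)$, then $I_j=\R$ with probability tending to $1$, again by Theorem \ref{gof}. If $v\in\mathcal V(E_j,K_j)$, the exponent in this representation is $d$, because $d=\lim_{x\to\infty}\log v(x)/(2x)$. So Assumption B$(d,E_j,\max(K,K_j))$ holds, and Proposition \ref{risk} gives $\Pr(d\in I_j)\to1$. Thus, with probability tending to $1$, the intervals $I_1,\ldots,I_k$ contain $d$ and $I_k$ has radius $N^{-\gamma^{(k)}}$. By (\ref{ici}), we then have $|\widetilde d_N-d|\le2N^{-\gamma^{(k)}}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{expansion}]
By Cauchy's formula, for every small $r>0$,
$$\lambda^{\delta_j}(\log\lambda)^{k_j}=\frac{k_j!}{2\pi i}\oint_{|\delta-\delta_j|=r}\frac{\lambda^\delta\,d\delta}{(\delta-\delta_j)^{k_j+1}}.$$
As in Property \ref{prop0}, the sum in (\ref{exp}) contributes to (\ref{vform}) a finite measure on these circles.

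By Assumption L$(d,K)$, the remainder in (\ref{exp}) is $O(\lambda^\beta)$ on all of $(0,1]$. Its contribution to $e^{-2dx}v(x)$ is a function $\varrho$ with $|\varrho(x)|+|\varrho'(x)|\le Ce^{-\beta x}$, since the derivative falls on $\phi_x$. Let $0<\beta'<\beta$. The even extension of $e^{\beta'x}\varrho(x)$ belongs to the Sobolev space $H^1(\R)$, so its Fourier transform is integrable. Thus $\varrho(x)=\int e^{-(\beta'+iy)x}k(y)\,dy$ for $x\ge0$, with $k\in L^1(\R)$.

Assumption B$(d,E,K')$ therefore holds for some $K'$, where $E$ is the union of the circles, their conjugates and the half-plane $\{\re\delta\ge\beta'\}$. Brownian motion does not hit points, so (\ref{cont}) gives $\gamma(E)\to\beta'/(1+2\beta')$ as $r\to0$. As $\beta'<\beta$ is arbitrary, Theorem \ref{adapt}(ii) gives the result.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{} Abry, P. and Veitch, D. (1998). Wavelet analysis of long-range-dependent traffic. {\it IEEE Trans. Inform. Theory} 44, 2--15.
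\bibitem{} Andrews, D.W.K. and Guggenberger, P. (2003). A bias-reduced log-periodogram regression estimator for the long-memory parameter. {\it Econometrica} 71, 675--712.
\bibitem{} Andrews, D.W.K. and Sun, Y. (2004). Adaptive local polynomial Whittle estimation of long-range dependence. {\it Econometrica} 72, 569--614.
\bibitem{} Bardet, J.-M. and Bibi, H. (2010). Adaptive semiparametric wavelet estimator and goodness-of-fit test for long memory linear processes. arXiv:1012.0690.
\bibitem{} Bardet, J.-M., Bibi, H. and Jouini, A. (2008). Adaptive wavelet-based estimator of the memory parameter for stationary Gaussian processes. {\it Bernoulli} 14, 691--724.
\bibitem{} Brown, H.J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
\bibitem{} Cover, T.M. (1973). On determining the irrationality of the mean of a random variable. {\it Ann. Statist.} 1, 862--871.
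\bibitem{} de Jong, P. (1987). A central limit theorem for generalized quadratic forms. {\it Probab. Theory Related Fields} 75, 261--277.
\bibitem{} Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, III. {\it Ann. Statist.} 19, 668--701.
\bibitem{} Frederiksen, P., Nielsen, F.S. and Nielsen, M.{\O}. (2012). Local polynomial Whittle estimation of perturbed fractional processes. {\it J. Econometrics} 167, 426--447.
\bibitem{} Giraitis, L., Robinson, P.M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. {\it J. Time Ser. Anal.} 18, 49--60.
\bibitem{} Giraitis, L., Robinson, P.M. and Samarov, A. (2000). Adaptive semiparametric estimation of the memory parameter. {\it J. Multivariate Anal.} 72, 183--207.
\bibitem{} Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. {\it Math. Methods Statist.} 6, 135--170.
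\bibitem{} Hurvich, C.M., Moulines, E. and Soulier, P. (2005). Estimating long memory in volatility. {\it Econometrica} 73, 1283--1328.
\bibitem{} Iouditsky, A., Moulines, E. and Soulier, P. (2001). Adaptive estimation of the fractional differencing coefficient. {\it Bernoulli} 7, 699--731.
\bibitem{} Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.} 35, 454--466.
\bibitem{} Moulines, E., Roueff, F. and Taqqu, M.S. (2007). On the spectral density of the wavelet coefficients of long-memory time series with application to the log-regression estimation of the memory parameter. {\it J. Time Ser. Anal.} 28, 155--187.
\bibitem{} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem{} Port, S.C. and Stone, C.J. (1978). {\it Brownian Motion and Classical Potential Theory.} Academic Press.
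\bibitem{} Robinson, P.M. (1995). Gaussian semiparametric estimation of long range dependence. {\it Ann. Statist.} 23, 1630--1661.
\bibitem{} Roueff, F. and Taqqu, M.S. (2009). Asymptotic normality of wavelet estimators of the memory parameter for linear processes. {\it J. Time Ser. Anal.} 30, 534--558.
\bibitem{} Saad, Y. (1980). On the rates of convergence of the Lanczos and the block-Lanczos methods. {\it SIAM J. Numer. Anal.} 17, 687--706.
\bibitem{} Soulier, P. (2009). Best attainable rates of convergence for the estimation of the memory parameter. arXiv:0906.0180.
\bibitem{} Trefethen, L.N. (2020). Quantifying the ill-conditioning of analytic continuation. {\it BIT} 60, 901--915.
\bibitem{} Wagman, M.L. (2024). Lanczos, the transfer matrix, and the signal-to-noise problem. arXiv:2406.20009.
\end{thebibliography}
\end{document}
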